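# Differentially Private Non-Convex Federated Learning at the Cost of One Private Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients in federated learning are often sparse or smooth in a known basis, and a server can use this to denoise a private average. Training takes many averages, however, and the known guarantees for non-convex losses are polynomially worse than those for a single one. We show that under pure differential privacy this gap can always be removed. Let the clients' gradients lie in a symmetric convex set $\mathcal G$ and their average in a second such set $\mathcal K$. For every pair $(\mathcal G,\mathcal K)$ we give an $\varepsilon$-DP algorithm whose gradient norm is at most a polylogarithmic factor times the minimax error of releasing one average under the same constraints. Its main subroutine has minimax optimal excess risk, up to logarithms, for every pair, even among $(\varepsilon,\delta)$-DP algorithms. This algorithm takes exponential time. For nearly sparse or nearly low-rank client gradients we also give an efficient $(\varepsilon,\delta)$-DP algorithm. With $N$ clients and sparsity $s$, it improves the known gradient norm from $(\sqrt s/N\varepsilon)^{1/4}$ to $(\sqrt s/N\varepsilon)^{1/2}$. We prove that this rate is optimal in high dimension, up to logarithms, among all private algorithms.

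## 1 Introduction

In federated learning, $N$ clients train a common model while keeping their data [2]. Client-level differential privacy (DP) is usually obtained by perturbing the averaged update in every round [3]. The noise fills all $d$ coordinates, so the guarantees deteriorate as the model grows.

Liang et al. [1] observed that the Fourier coefficients of the averaged gradient decay polynomially, and proposed to filter the noise by Laplacian smoothing. Their non-convex bound replaces $d$ by an effective dimension $\tilde d_\sigma$. Since $\tilde d_\sigma\ge d/(1+4\sigma)^2$, a fixed smoothing parameter $\sigma$ gains a constant factor. Their work leaves a basic question: *how much accuracy can the structure of the gradients buy?*

For a single average this is well understood [8, 15, 16, 17]. For non-convex training there are two obstacles. The privacy budget must be divided among many rounds, and different rounds may use different coordinates. With $s$-sparse client gradients, for example, one average can be released with error about $(\sqrt s/N\varepsilon)^{1/2}$. The best dimension-free gradient norm stated in the literature is the square root of this [8].

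In this paper we remove this loss. Write $n=N\varepsilon$. We make four contributions.

- **A reduction for every structure.** Let $\mathcal G$ contain the clients' gradients and $\mathcal K$ their average. We define a critical radius $\alpha_*(\mathcal G,\mathcal K,n)$ that bounds from below the error of every $\varepsilon$-DP estimator of one average. Our algorithm DP-Fed-Chain is $\varepsilon$-DP and reaches gradient norm $\tilde{\mathcal O}(\alpha_*)$. The smoothness constant and the initial gap enter only through logarithms. A variant gives a guarantee on unseen clients.
- **The optimal excess risk for every structure.** Over a ball of radius $R$, the minimax excess risk of non-convex losses is $\tilde\Theta(R\alpha_*)$. This holds for all $(\mathcal G,\mathcal K)$ and all $0\le\delta\le\varepsilon/100$.
- **An efficient algorithm.** Suppose the clients' gradients are within $\xi$ of $s$-sparse vectors. Our algorithm DP-Fed-DS post-processes Gaussian-perturbed averages and attains the non-convex bound of [1] with $s$ in place of $\tilde d_\sigma$, up to logarithms and a tail term. The same holds for low-rank gradients.
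- **Matching lower bounds.** The explicit rates in Table 1 cannot be improved by any private algorithm, whatever its running time or access to the clients.

Two limitations should be stated. DP-Fed-Chain is an information-theoretic result, and we have no efficient version of it for general $(\mathcal G,\mathcal K)$. We also do not settle the case of unstructured gradients under $(\varepsilon,\delta)$-DP, for which [4] gives the lower bound $\sqrt d/n$ and the upper bound $(\sqrt d/n)^{2/3}$.

**Table 1.** Gradient norm for smooth non-convex losses, with $n=N\varepsilon$. Logarithms and problem constants are omitted. "Tight" refers to the high-dimensional regimes of Theorem 6. The first row is measured in the $\mathbf A_\sigma^{-1}$-norm of [1].

| Method | Structure of the gradients | Privacy | Rate | Tight |
|---|---|---|---|---|
| DP-Fed-LS [1] | none | $(\varepsilon,\delta)$ | $(\tilde d_\sigma^{1/2}/n)^{1/2}$ | |
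| Private SpiderBoost [4] | none | $(\varepsilon,\delta)$ | $(\sqrt d/n)^{2/3}$ | |
| Ghazi et al. [8] | clients $s$-sparse | $(\varepsilon,\delta)$ | $(\sqrt s/n)^{1/4}$ | |
| DP-Fed-DS | clients within $\xi$ of $s$-sparse | $(\varepsilon,\delta)$ | $(\sqrt s/n)^{1/2}+\xi$ | yes |
| DP-Fed-Chain | any $(\mathcal G,\mathcal K)$ | $\varepsilon$ | $\alpha_*$ | |
| DP-Fed-Chain | clients $s$-sparse | $\varepsilon$ | $(s/n)^{1/2}$ | yes |
| DP-Fed-Chain | clients bounded in $\ell_1$ | $\varepsilon$ or $(\varepsilon,\delta)$ | $n^{-1/2}$ | yes |
| DP-Fed-Chain | only the average bounded in $\ell_1$ | $\varepsilon$ | $n^{-1/3}$ | yes |
| DP-Fed-Chain | only the average Sobolev of order $q$ | $\varepsilon$ | $n^{-q/(q+1)}$ | yes |

## 2 Background and Related Works

*Private Non-Convex Optimization.* Arora et al. [4] and Tran and Cutkosky [5] obtain gradient norm $(\sqrt d/n)^{2/3}$ by perturbing gradient differences. Murata and Suzuki [6] do so in the distributed setting. Lowy et al. [7] improve this in low dimension with a warm start from the exponential mechanism. Without structure, the optimal non-convex excess risk is of order $d/n$ [9]. Theorems 3 and 5 extend this last fact to every structure.

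*Structure in Private Learning.* Weaker dependence on the dimension is known for constraint sets of small Gaussian width [10], for generalized linear models [11], and for convex losses whose gradients decay along fixed subspaces [12]. It is also known when the Hessian has small trace [13, 14]. The closest work is that of Ghazi et al. [8] on sparse individual gradients. They give nearly tight bounds for mean estimation, algorithms for convex losses, and the non-convex rate in Table 1. Our Theorem 6 adapts their block-diagonal construction.

*Geometry of Private Averages.* Packing lower bounds go back to Hardt and Talwar [15], and denoising by projection to Nikolov et al. [16]. Błasiok et al. [17] apply chaining to private mean estimation. We instead chain in parameter space, and pass between the two spaces by the entropy duality theorem of Artstein, Milman and Szarek [18].

*Other Tools.* DP-Fed-Chain uses the exponential mechanism [19]. Its outer loop accumulates penalties, as in the variational principle of Borwein and Preiss [20] and in recursive regularization for convex losses [21, 4]. The step of DP-Fed-DS is dual to the Dantzig selector [22]. Lowering the noise when a step fails appears in [24]. Our lower bounds use the Beta prior of Steinke and Ullman [27] and the fingerprinting lemma [28].

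## 3 Differentially Private Federated Learning with Structured Gradients

We consider the problem
$$\min_{w\in\mathbb R^d} f(w):=\frac1N\sum_{j=1}^N f_j(w),$$
where $f_j$ is the differentiable loss of client $j$. The server is trusted and training starts from $w^0=0$. Throughout, $0<\varepsilon\le1$ and $n=N\varepsilon\ge2$. We write $\beta$ for the smoothness constant, $F_0$ for a bound on $f(w^0)-\inf f$, and $\zeta\in(0,1)$ for a failure probability.

The Euclidean norm is $\|\cdot\|$ and its unit ball is $B$. A *body* is a compact, convex, origin-symmetric set with nonempty interior. For a body $\mathcal C$ put
$$h_{\mathcal C}(v)=\max_{g\in\mathcal C}\langle g,v\rangle,\qquad \omega(\mathcal C)=\mathbb E\,h_{\mathcal C}(\mathbf g),$$
where $\mathbf g$ is a standard Gaussian vector. Let $\mathsf N(\mathcal C,\mathcal D)$ be the least number of translates of $\mathcal D$ that cover $\mathcal C$. The letters $C,c$ denote positive absolute constants. The notation $\tilde{\mathcal O},\tilde\Theta$ hides factors polylogarithmic in the problem parameters.

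### 3.1 The cost of one average

Fix bodies $\mathcal K\subseteq\mathcal G\subseteq LB$, and let $\mathcal C_t=t\mathcal G\cap\mathcal K$. This is the set of admissible averages that a fraction $t$ of the clients can produce. The *critical radius* is
$$\alpha_*=\inf\big\{\alpha>0:\ \log\mathsf N(\mathcal C_t,\alpha B)\le tn\ \text{ for all } t\in[1/n,1]\big\}.\tag{1}$$

**Proposition 1 (Cost of one average).** *For every $\varepsilon$-DP estimator $\mathcal M$ on $\mathcal G^N$ there are $z_1,\dots,z_N\in\mathcal G$ with average $\bar z\in\mathcal K$ such that $\mathbb E\|\mathcal M(z)-\bar z\|\ge c\,\alpha_*$.*

Fix an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$, such as the graph Fourier basis of [1]. Sparsity and the unit $\ell_1$-ball $B_1$ refer to this basis. Polynomial decay of the coefficients is modeled by the Sobolev ellipsoid
$$\mathcal W_q(M)=\Big\{v:\ \sum_i i^{2q}\langle v,\mathbf e_i\rangle^2\le M^2\Big\},\qquad q>0.$$

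**Proposition 2 (Examples).** *We always have*
$$\alpha_*\le C\,\frac{\omega(\mathcal G)}{\sqrt n}\qquad\text{and}\qquad\alpha_*\le C\Big(\frac{L\,\omega(\mathcal K)^2}{n}\Big)^{1/3}.$$
*If $\mathcal K\subseteq\mathcal W_q(M)$, then $\alpha_*\le C_q\,M^{1/(q+1)}(L/n)^{q/(q+1)}$.*

We have $\omega(B_1)\le\sqrt{2\log(2d)}$, and $s$-sparse vectors of norm at most $L$ lie in $L\sqrt s\,B_1$. Proposition 2 therefore gives the rates in the last four rows of Table 1.

### 3.2 Chaining in parameter space

The following lemma splits a displacement into pieces. A piece with many possible values has little effect on any one client. The remainder has little effect on the average loss.

**Lemma 1 (Chain decomposition).** *There are absolute constants $C_0,b\ge1$ with the following property. Let $t_k=2^{k-J}$ and suppose that $\log\mathsf N(\mathcal C_{t_k},\alpha B)\le H_k$ for $k=0,\dots,J$, where $H_0\le4$. Given $R>0$, put $\gamma=C_0\alpha R$. Then there are maps $\pi_k,u_k:RB\to\mathbb R^d$ such that:*

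1. *$\pi_k$ takes at most $e^{bH_k}$ values, and $u_k(v)$ is determined by $\pi_0(v),\dots,\pi_k(v)$;*
2. *$h_{\mathcal G}(u_k(v))\le3\gamma/t_k$;*
3. *the proxy $\tilde v=\sum_{k=0}^J u_k(v)$ satisfies $h_{\mathcal K}(v-\tilde v)\le(3J+4)\gamma$.*

We apply the lemma with $J=\lfloor\log_2n\rfloor$, $H_k=t_kn$ and $\alpha=2\alpha_*$. Note that $1\le H_0<2$. A *cell of depth $k$* is a nonempty set consisting of all $v\in RB$ with given values of $\pi_0,\dots,\pi_k$.

The routine Select below descends through these cells to minimize $f+\Psi$, where $\Psi$ is a public continuous penalty. The outer loop calls it on balls of geometrically decreasing radius. With $C_1$ the absolute constant of Theorem 3, set
$$m=\Big\lceil\log_2\Big(2+\frac{2\beta F_0}{\alpha_*^2}\Big)\Big\rceil,\qquad\lambda=2C_1\,m\,(J+1)^2\log\Big(\frac{e\,m(J+1)}{\zeta}\Big)\,\alpha_*.$$

> **Algorithm 1: DP-Fed-Chain**
>
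> **function** Select$(w,R,\Psi,\varepsilon')$
>
> 1. For $V\subseteq RB$ define $S(V)=\inf_{v\in V}\,[f(w+\tilde v)+\Psi(w+v)]$. Set $V_{-1}=RB$.
> 2. For $k=0,\dots,J$, draw a cell $V_k\subseteq V_{k-1}$ of depth $k$ with probability proportional to $\exp\big(-\frac{\varepsilon' S(V_k)}{2(J+1)\Delta_k}\big)$, where $\Delta_k=\frac{12\gamma}{Nt_k}$.
> 3. Without using the data, choose $\hat v\in V_J$ that minimizes $\Psi(w+\cdot)$ on $V_J$ to within $\gamma$. Return $w+\hat v$.
>
> **Server executes:**
>
> 1. Set $\Psi_0=0$.
> 2. For $i=0,\dots,m-1$, set $\Psi_{i+1}=\Psi_i+\lambda\|\cdot-w^i\|$ and $w^{i+1}=\text{Select}(w^i,\,2^{-i}F_0/\lambda,\,\Psi_{i+1},\,\varepsilon/m)$.
> 3. Output $w^m$.

### 3.3 Denoising nearly sparse gradients

Let $\mathcal S\subseteq\mathbb R^d$ be a closed set that is invariant under scalar multiplication and spans $\mathbb R^d$. Let $\mathcal A$ be the closed convex hull of $(\mathcal S-\mathcal S)\cap B$. Write $\|\cdot\|_{\mathcal A}$ for the norm with unit ball $\mathcal A$ and $h=h_{\mathcal A}$ for its dual, so that $h\le\|\cdot\|\le\|\cdot\|_{\mathcal A}$.

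For $s$-sparse vectors, $h$ is the Euclidean norm of the $2s$ largest coefficients and $\|\cdot\|_{\mathcal A}$ is the $2s$-support norm [23]. Here $\omega(\mathcal A)^2\le4s\log(2d)$. For $p\times p$ matrices of rank at most $r$, the same norms act on the singular values, and $\omega(\mathcal A)^2\le8rp$. In both cases the norms can be evaluated in polynomial time.

Structured gradients force a loss to be smooth in the much weaker norm $h$.

**Lemma 2 (Smoothness in the weak norm).** *Let $\varphi$ be $\beta$-smooth with $\operatorname{dist}(\nabla\varphi(w),\mathcal S)\le\xi$ for all $w$. Then for all $w,v$,*
$$\varphi(w+v)\le\varphi(w)+\langle\nabla\varphi(w),v\rangle+8\beta h(v)^2+6\xi\|v\|.$$

An averaged gradient that is spread over many coordinates is expensive to detect privately. Lemma 2 shows that it also permits a long step. Algorithm 2 lowers the noise until it finds a step whose guaranteed decrease pays for the privacy spent. For $\delta\in(0,1/e]$ set
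$$\bar\omega=\omega(\mathcal A)+\sqrt{2\log\frac{2+3n\sqrt{\beta F_0}/L}{\zeta}},\qquad \alpha_{\mathcal S}^2=\frac{40L\bar\omega\sqrt{\beta F_0\log(1/\delta)}}{n},$$
and let $Q=32\beta F_0/\alpha_{\mathcal S}^2$ and $K=\lfloor\log_4\max\{Q,1\}\rfloor$.

> **Algorithm 2: DP-Fed-DS**
>
> If $Q<1$, output $w^0$. Otherwise set $w=w^0$, $k=0$, $U=0$, and repeat:
>
> 1. Set $U\leftarrow U+4^k$. If $U>3Q$, output $w$.
> 2. Each client sends $\nabla f_j(w)$, clipped to norm $L$. Let $y$ be the average plus $(2^{-k}\alpha_{\mathcal S}/\bar\omega)\,\mathbf g$, with a fresh $\mathbf g$.
> 3. Compute a minimizer $v$ of the convex function
> $$\Phi(v)=\langle y,v\rangle+8\beta h(v)^2+6\xi\|v\|+2^{-k}\alpha_{\mathcal S}\|v\|_{\mathcal A}.$$
> 4. If $\Phi(v)\le-4^k\alpha_{\mathcal S}^2/(32\beta)$, set $w\leftarrow w+v$ and $k\leftarrow0$. Otherwise, set $k\leftarrow k+1$ if $k<K$, and output $w$ if $k=K$.

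## 4 Differential Privacy Bounds

Two datasets are adjacent if they differ in the loss of one client.

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in O]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in O]+\delta$ for all adjacent $D,D'$ and all events $O$. It is $\varepsilon$-DP if $\delta=0$. It is $(a,\rho)$-RDP if the Rényi divergence of order $a$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\rho$ for all adjacent $D,D'$.

**Lemma 3 (Exponential mechanism [19]).** *Suppose that each of $P$ scores changes by at most $\Delta$ between adjacent datasets. Sampling an index with probability proportional to $\exp(-\varepsilon_0\cdot\text{score}/2\Delta)$ is $\varepsilon_0$-DP. With probability at least $1-\zeta$, the chosen score exceeds the smallest by at most $(2\Delta/\varepsilon_0)\log(P/\zeta)$.*

**Lemma 4 (Gaussian noise and adaptive composition [25, 26]).** *Adding Gaussian noise of standard deviation $\nu$ to a query of $\ell_2$-sensitivity $\Delta$ is $(a,a\Delta^2/2\nu^2)$-RDP. Suppose that step $i$ of a procedure is $(a,\rho_i)$-RDP, where $\rho_i$ may depend on earlier outputs, and that $\sum_i\rho_i\le\rho$ always holds. Then the procedure is $(a,\rho)$-RDP, and hence $(\rho+\log(1/\delta)/(a-1),\delta)$-DP.*

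**Theorem 1 (Differential Privacy Guarantee for DP-Fed-Chain).** *On losses whose gradients lie in $\mathcal G$, Select is $\varepsilon'$-DP and Algorithm 1 is $\varepsilon$-DP.*

**Theorem 2 (Differential Privacy Guarantee for DP-Fed-DS).** *Algorithm 2 is $(\varepsilon,\delta)$-DP on arbitrary differentiable losses.*

Both guarantees cover all iterates. Neither relies on any assumption about the averaged gradient. The proofs are in Appendix B.

## 5 Convergence with Differential Privacy Guarantee

We use the following assumptions, none of which involves convexity.

**Assumption 1.** For all $w$ and $j$, $\nabla f_j(w)\in\mathcal G$ and $\nabla f(w)\in\mathcal K$.

**Assumption 2.** The average $f$ is $\beta$-smooth, and $f(w^0)-\inf f\le F_0$.

**Assumption 3.** Each $f_j$ is $L$-Lipschitz and $\beta$-smooth, and $\operatorname{dist}(\nabla f_j(w),\mathcal S)\le\xi$ for all $w$.

**Theorem 3 (Convergence Guarantees for DP-Fed-Chain).** *For all bodies $\mathcal K\subseteq\mathcal G$, each of the following bounds holds with probability at least $1-\zeta$.*

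- ***Global minimum.*** *Under Assumption 1, for $\varepsilon'\le\varepsilon$, the output $\hat w$ of Select$(w,R,\Psi,\varepsilon')$ satisfies*
$$(f+\Psi)(\hat w)-\min_{w+RB}(f+\Psi)\le C_1\,\frac{\varepsilon}{\varepsilon'}\,(J+1)^2\log\Big(\frac{e(J+1)}{\zeta}\Big)\,\alpha_*R.\tag{2}$$
- ***Stationary point.*** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\|\nabla f(w^m)\|\le C\,m^2(J+1)^2\log\Big(\frac{e\,m(J+1)}{\zeta}\Big)\,\alpha_*.\tag{3}$$
- ***Unseen clients.*** *Let the $f_j$ be i.i.d. with gradients in $\mathcal G$. Suppose that $F=\mathbb Ef_j$ has gradients in $\mathcal K$ and satisfies Assumption 2. Put $H(t)=\min\{tn,t^2N\}$, and let $\alpha_\dagger$ be the infimum of those $\alpha$ for which $\log\mathsf N(\mathcal C_t,\alpha B)\le H(t)$ whenever $t\le1$ and $H(t)\ge1$. Define $m$ using $\alpha_\dagger$, and assume $N\ge m$. Then an $\varepsilon$-DP variant of Algorithm 1 satisfies (3) with $F,\alpha_\dagger$ in place of $f,\alpha_*$.*

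The proof is in Appendix C. The dimension enters (2) and (3) only through $\alpha_*$, and the individual losses need not be smooth. Taking $\zeta=\min\{1/2,\alpha_*^2/L^2\}$ and using Proposition 1 gives the statement in the title.

**Corollary 1 (Training costs one average).** *Suppose that some $\varepsilon$-DP estimator on $\mathcal G^N$ has expected error at most $\mathcal E$ whenever the average lies in $\mathcal K$. Then under Assumptions 1 and 2, with the same $N$ and $\varepsilon$,*
$$\big(\mathbb E\|\nabla f(w^m)\|^2\big)^{1/2}=\tilde{\mathcal O}(\mathcal E).$$

**Remark 1.** The proof of Proposition 2 also gives $\alpha_\dagger\le C\omega(\mathcal G)/\sqrt n$. For $\ell_1$-bounded client gradients, the population gradient norm is therefore $\tilde{\mathcal O}((N\varepsilon)^{-1/2})$. The bound of [4] without structure is $N^{-1/3}+(\sqrt d/N\varepsilon)^{1/2}$.

**Theorem 4 (Convergence Guarantee for DP-Fed-DS).** *Algorithm 2 uses at most $3Q$ communication rounds. Under Assumptions 2 and 3, with probability at least $1-\zeta$ its output satisfies*
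$$\|\nabla f(\hat w)\|\le4\sqrt{K+1}\,\alpha_{\mathcal S}+30(K+1)\,\xi.$$

The proof is in Appendix D. For $s$-sparse vectors and polynomially small $\zeta$, the theorem gives
$$\mathbb E\|\nabla f(\hat w)\|^2=\tilde{\mathcal O}\bigg(\frac{\sqrt{s\,F_0\,\beta L^2\log(1/\delta)}}{\varepsilon N}+\xi^2\bigg).\tag{4}$$
For $p\times p$ matrices of rank $r$, the same bound holds with $s=rp$.

**Remark 2.** When $\xi=0$, a loss with $s$-sparse gradients has Hessian trace at most $s\beta$. The trace arguments of [13, 14] then offer another route to the first term of (4). Any tail $\xi>0$ allows the trace to reach $d\beta$, so those arguments give no improvement under Assumption 3.

## 6 Lower Bounds

The bounds of this section hold for every private algorithm. The first shows that the critical radius is the right quantity for every structure.

**Theorem 5 (Excess risk).** *Let $\mathcal K\subseteq\mathcal G$ be any bodies, $R>0$ and $0\le\delta\le\varepsilon/100$. For every $(\varepsilon,\delta)$-DP algorithm there are losses satisfying Assumption 1 such that*
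$$\mathbb Ef(\hat w)-\min_{RB}f\ge c\,\alpha_*R.$$

Take $\Psi=0$ and $\varepsilon'=\varepsilon$ in (2), and integrate over $\zeta$. Together with Theorem 5, this determines the minimax excess risk up to a factor polylogarithmic in $n$.

**Theorem 6 (Gradient norm).** *Let $\theta=\min\{1,\sqrt{\beta F_0}/L\}$. In each case below, for every $(\varepsilon,\delta)$-DP algorithm there are $L$-Lipschitz, $\beta$-smooth losses that satisfy Assumption 2 and have the stated properties.*

- ***Structured clients.*** *Let $\kappa=s$ if $\delta=0$, and $\kappa=\sqrt s$ if $0<\delta\le1/N$. Suppose that $\theta n\ge2\kappa$ and that $\mathcal S$ contains $\lfloor\theta n/(2\kappa)\rfloor$ mutually orthogonal subspaces of dimension $s$. Then all client gradients lie in $\mathcal S$, and*
$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\,\theta L^2\kappa/n.$$
- ***Tail.*** *Suppose that $\delta\le1/N$, $d\ge n^2$ and $0<\xi\le\theta L$. Then all client gradients have norm at most $\xi$, and $\mathbb E\|\nabla f(\hat w)\|^2\ge c\,\xi^2$.*
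- ***Structured average.*** *Suppose that $\delta=0$, $\theta=1$, $d\ge n$ and $L/n\le M\le L$. Then $\nabla f$ takes values in $\mathcal W_q(M)$, and*
$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\,M^{2/(q+1)}(L/n)^{2q/(q+1)}.$$
*For $q=1/2$, $\nabla f$ also takes values in $MB_1$.*

For sparse vectors, the subspace condition holds when $d\ge sn/\kappa$. Thus (4) is optimal up to logarithms in high dimension when $\beta F_0\le L^2$ and $\delta$ is polynomially small, including its dependence on $L$, $\beta$ and $F_0$.

When $\beta F_0\ge L^2$, the explicit rates of DP-Fed-Chain in Table 1 are optimal under $\varepsilon$-DP. The case $s=1$ shows that its rate for $\ell_1$-bounded client gradients is also optimal under $(\varepsilon,\delta)$-DP. The proofs are in Appendices E and F.

## 7 Conclusion

Under pure differential privacy, finding a stationary point of a non-convex federated objective is no harder than releasing one averaged gradient, up to logarithms. This holds for all symmetric convex constraints on the clients' gradients and on their average. The same critical radius gives the optimal non-convex excess risk under approximate privacy. For nearly sparse and nearly low-rank gradients, server-side denoising attains the optimal $(\varepsilon,\delta)$-DP rate efficiently. It would be valuable to know which other structures admit efficient optimal algorithms.

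## Appendix A. Proof of Propositions 1 and 2 and Lemma 1

We use the following theorem [18]. There are absolute constants $a_0,b\ge1$ such that every body $\mathcal C$, in any dimension, satisfies
$$\mathsf N\big(B,\{h_{\mathcal C}\le a_0\alpha\}\big)^{1/b}\le\mathsf N(\mathcal C,\alpha B)\le\mathsf N\big(B,\{h_{\mathcal C}\le\alpha/a_0\}\big)^{b}\qquad\text{for all }\alpha>0.\tag{5}$$

Note that $\alpha_*>0$. By (1), there is $t\in[1/n,1]$ with
$$\log\mathsf N\big(\mathcal C_t,\tfrac{\alpha_*}{2}B\big)>tn\ge1.\tag{6}$$
In particular, this $\mathcal C_t$ contains a vector of norm greater than $\alpha_*/2$.

**Proof of Proposition 1.** Take $t$ from (6). The set $\mathcal C_t$ contains $P\ge\max\{e^{tn},16\}$ points $x_i$ at mutual distance at least $c\alpha_*$. Indeed, take the larger of a maximal $(\alpha_*/2)$-separated set and $16$ equally spaced points on a segment of length $\alpha_*/2$.

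Let $n_0=\lceil tN/4\rceil$. In dataset $D_i$, the first $n_0$ clients hold $Nx_i/(4n_0)\in\mathcal G$ and the others hold $0$. The average is $x_i/4\in\mathcal K$. Let $O_i$ be the open ball of radius $c\alpha_*/8$ around $x_i/4$. These balls are disjoint. By group privacy,
$$\sum_i\mathbb P[\mathcal M(D_i)\in O_i]\le e^{n_0\varepsilon}\sum_i\mathbb P[\mathcal M(D_1)\in O_i]\le e^{tn/4+1}\le eP^{1/4}.$$
Some term on the left is therefore at most $eP^{-3/4}<1/2$. On that dataset the expected error is at least $c\alpha_*/16$. ∎

**Proof of Proposition 2.** Sudakov's inequality [29] states that $\log\mathsf N(\mathcal C,\alpha B)\le C\omega(\mathcal C)^2/\alpha^2$. Since $\mathcal C_t\subseteq t\mathcal G$, the choice $\alpha^2=C\omega(\mathcal G)^2/n$ gives
$$\log\mathsf N(\mathcal C_t,\alpha B)\le t^2n\le\min\{tn,t^2N\}.$$
This proves the first bound, for both $\alpha_*$ and $\alpha_\dagger$.

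If $tL\le\alpha$, one ball of radius $\alpha$ covers $\mathcal C_t$. Hence $\alpha_*\le\alpha$ whenever $\log\mathsf N(\mathcal K,\alpha B)\le n\alpha/L$. The second bound now follows from Sudakov's inequality. The third follows from the classical estimate $\log\mathsf N(\mathcal W_q(M),\alpha B)\le C_q(M/\alpha)^{1/q}$ [29]. ∎

**Proof of Lemma 1.** Let $C_0=\max\{a_0,55\}$ and $h_k=h_{\mathcal C_{t_k}}$. By (5), there is a map $\pi_k$ on $RB$ with at most $e^{bH_k}$ values and $h_k(v-\pi_k(v))\le\gamma$.

Put $\pi_{-1}=0$. The set $\mathcal C_{t_0}$ is covered by fewer than $55$ balls of radius $\alpha$. Each ball covers a length of at most $2\alpha$ of a segment $[-x,x]\subseteq\mathcal C_{t_0}$. Thus $\mathcal C_{t_0}\subseteq55\alpha B$, and $h_0(v-\pi_{-1}(v))\le\gamma$.

For $k\ge1$ we have $\mathcal C_{t_k}\subseteq2\mathcal C_{t_{k-1}}$, so $h_k\le2h_{k-1}$. It follows that
$$h_k\big(\pi_k(v)-\pi_{k-1}(v)\big)\le3\gamma\qquad(0\le k\le J).$$

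The support function of an intersection of bodies is the infimal convolution of their support functions, and the infimum is attained. We may therefore write $\pi_k(v)-\pi_{k-1}(v)=u_k+e_k$ with
$$t_k\,h_{\mathcal G}(u_k)+h_{\mathcal K}(e_k)\le3\gamma,$$
using one fixed decomposition for each value of the difference. This gives claims 1 and 2. Finally, $v-\tilde v=(v-\pi_J(v))+\sum_ke_k$ and $h_J=h_{\mathcal K}$, which gives claim 3. ∎

## Appendix B. Proof of Theorems 1 and 2

**Proof of Theorem 1.** A function with gradients in $\mathcal G$ changes by at most $h_{\mathcal G}(v)$ under a displacement $v$. At step $k$ of Select, the point $x=w+\sum_{l<k}u_l(v)$ is the same for all $v\in V_{k-1}$. Subtracting $f(x)$ from every score leaves the sampling distribution unchanged.

For each client and each $v\in V_{k-1}$,
$$|f_j(w+\tilde v)-f_j(x)|\le\sum_{l\ge k}\frac{3\gamma}{t_l}\le\frac{6\gamma}{t_k}.$$
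Replacing one client thus changes each shifted score by at most $\Delta_k$. By Lemma 3, each step is $\varepsilon'/(J+1)$-DP. Composition over the $J+1$ steps, and then over the $m$ calls, proves the theorem. ∎

**Proof of Theorem 2.** The clipped average has sensitivity $2L/N$. For every order $a>1$, a round at level $k$ is therefore $(a,a\rho_k)$-RDP with
$$\rho_k=\frac{2L^2\bar\omega^2\,4^k}{N^2\alpha_{\mathcal S}^2}.$$
The level is determined by earlier outputs, and the counter $U$ enforces $\sum4^k\le3Q$ over all executed rounds. Hence
$$\sum\rho_k\le\frac{192L^2\bar\omega^2\beta F_0}{N^2\alpha_{\mathcal S}^4}\le\rho:=\frac{\varepsilon^2}{8\log(1/\delta)}.$$
Apply Lemma 4 with $a=1+\sqrt{\log(1/\delta)/\rho}$. The resulting privacy parameter is
$$\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon.\qquad∎$$

## Appendix C. Proof of Theorem 3

**Global minimum.** The cell $V_{k-1}$ has at most $e^{bt_kn}$ subcells of depth $k$, and their smallest score is $S(V_{k-1})$. By Lemma 3 and a union bound, with probability at least $1-\zeta$ we have, for all $k$,
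$$S(V_k)-S(V_{k-1})\le\frac{24\gamma(J+1)}{Nt_k\varepsilon'}\Big(bt_kn+\log\frac{J+1}{\zeta}\Big)\le24\gamma(J+1)\frac{\varepsilon}{\varepsilon'}\Big(b+\log\frac{J+1}{\zeta}\Big).\tag{7}$$
The second inequality uses $n=N\varepsilon$ and $t_kn\ge1$.

Since $\nabla f$ takes values in $\mathcal K$, Lemma 1 gives
$$|f(w+v)-f(w+\tilde v)|\le(3J+4)\gamma\qquad(v\in RB).\tag{8}$$
Consequently $S(V_{-1})\le\min_{w+RB}(f+\Psi)+(3J+4)\gamma$. The proxy $\tilde v$ is constant on $V_J$, so the choice of $\hat v$ and (8) give
$$(f+\Psi)(w+\hat v)\le S(V_J)+(3J+5)\gamma.$$
Summing (7) over $k$ and substituting $\gamma=2C_0\alpha_*R$ proves (2).

**Stationary point.** Let $R_i=2^{-i}F_0/\lambda$. Apply (2) with $\varepsilon'=\varepsilon/m$ and failure probability $\zeta/m$. With probability at least $1-\zeta$, every call $i$ has error at most $\lambda R_i/2$. On this event we show by induction that
$$(f+\Psi_i)(w^i)\le\inf_{\mathbb R^d}(f+\Psi_i)+2^{-i}F_0.\tag{9}$$
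For $i=0$ this is Assumption 2. Suppose that (9) holds for $i$. If $\|w-w^i\|\ge R_i$, then
$$(f+\Psi_{i+1})(w)\ge(f+\Psi_i)(w^i)-2^{-i}F_0+\lambda R_i=(f+\Psi_{i+1})(w^i).$$
So the minimum of $f+\Psi_{i+1}$ on $w^i+R_iB$ is its global minimum. The call finds it to within $\lambda R_i/2=2^{-i-1}F_0$, which proves (9) for $i+1$.

The penalty $\Psi_m$ is $m\lambda$-Lipschitz. Move from $w^m$ a distance $\ell\ge0$ against the gradient of $f$. Smoothness and (9) give
$$\ell\big(\|\nabla f(w^m)\|-m\lambda\big)-\frac{\beta\ell^2}{2}\le2^{-m}F_0.$$
Optimizing over $\ell$ yields
$$\|\nabla f(w^m)\|\le m\lambda+\sqrt{2^{1-m}\beta F_0}\le m\lambda+\alpha_*,$$
which is (3).

**Unseen clients.** Let $J$ be the largest integer with $H(2^{-J})\ge1$. Then $J\le\log_2n$ and $H(2^{-J})<4$. Apply Lemma 1 with $H_k=H(t_k)$ and $\alpha=2\alpha_\dagger$.

Each call of Select now uses its own batch of $N'=\lfloor N/m\rfloor\ge N/(2m)$ clients. It runs with $\varepsilon'=\varepsilon$, with $N'$ in place of $N$, and with the batch average $\hat f$ in place of $f$. The batches are disjoint, so the proof of Theorem 1 shows that the procedure is $\varepsilon$-DP. Since $1\le H_k\le t_kn$, the final bound in (7) holds with $2m$ in place of $\varepsilon/\varepsilon'$. Inequality (8) holds for $F$.

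It remains to compare $\hat f$ with $F$. Condition on the earlier calls, which are independent of the batch. Since $H_{k-1}\le H_k/2$, there are at most $e^{2bH_k}$ cells of depth $k$. On each such cell, the increments
$$f_j\Big(w+\sum_{l\le k}u_l\Big)-f_j\Big(w+\sum_{l<k}u_l\Big)$$
are i.i.d. over $j$ and bounded in absolute value by $3\gamma/t_k$.

By Hoeffding's inequality and a union bound, with probability at least $1-\zeta'$ the following holds for all $k$ and all cells. The batch average of the increment differs from its mean by at most
$$\frac{3\gamma}{t_k}\sqrt{\frac{2\big(2bH_k+\log(2(J+1)/\zeta')\big)}{N'}}\le C\gamma\sqrt{m\log\frac{e(J+1)}{\zeta'}}.$$
Here we used $1\le H_k\le t_k^2N$. Summing over $k$ bounds the difference between $\hat f(w+\tilde v)-\hat f(w)$ and $F(w+\tilde v)-F(w)$, uniformly in $v$.

Thus each call satisfies (2) for $F$ and $\alpha_\dagger$, with $\varepsilon/\varepsilon'$ replaced by $m$ and a larger constant. Enlarge $\lambda$ by the same constant. The argument for (3) then applies to $F$ without change. ∎

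## Appendix D. Proof of Lemma 2 and Theorem 4

**Proof of Lemma 2.** Fix $w,v$ and put $D(x)=\nabla\varphi(w+x)-\nabla\varphi(w)$. The vector $D(x)$ is within $2\xi$ of an element of $\mathcal S-\mathcal S$, whose norm is at most $\|D(x)\|+2\xi$. Since $h\le\|\cdot\|$,
$$|\langle D(x),v\rangle|\le\|D(x)\|\,h(v)+4\xi\|v\|.\tag{10}$$

Let $\Gamma=\max_{t\in[0,1]}\|D(tv)\|$, attained at $t^*$. Define
$$\psi(u)=\varphi(w+u+t^*v)-\varphi(w+u)-t^*\langle\nabla\varphi(w),v\rangle=\int_0^{t^*}\langle D(u+tv),v\rangle\,dt.$$
The function $\psi$ is $2\beta$-smooth and $\nabla\psi(0)=D(t^*v)$. For $u=D(t^*v)/(2\beta)$, this gives
$$\psi(u)-\psi(-u)\ge2\langle\nabla\psi(0),u\rangle-2\beta\|u\|^2=\frac{\Gamma^2}{2\beta}.$$

On the other hand, $\|D(\pm u+tv)\|\le\Gamma+\beta\|u\|=3\Gamma/2$. By (10), $|\psi(\pm u)|\le\frac32\Gamma h(v)+4\xi\|v\|$. Combining the two bounds gives $\Gamma^2\le6\beta\Gamma h(v)+16\beta\xi\|v\|$, and so
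$$\Gamma\le6\beta h(v)+4\sqrt{\beta\xi\|v\|}.$$
Using (10) once more, together with the AM–GM inequality,
$$\varphi(w+v)-\varphi(w)-\langle\nabla\varphi(w),v\rangle\le\Gamma h(v)+4\xi\|v\|\le8\beta h(v)^2+6\xi\|v\|.\qquad∎$$

**Proof of Theorem 4.** Write $\alpha=\alpha_{\mathcal S}$. If $Q<1$, then $\|\nabla f(w^0)\|^2\le2\beta F_0\le\alpha^2$ and we are done. Assume $Q\ge1$.

Each round adds at least $1$ to $U$, so there are at most $3Q\le3n\sqrt{\beta F_0}/L$ rounds. The norm $h$ is $1$-Lipschitz. By Gaussian concentration [29] and a union bound, with probability at least $1-\zeta$ every round has $h(\mathbf g)\le\bar\omega$. Clipping is inactive under Assumption 3, so on this event every round at level $k$ satisfies
$$h\big(y-\nabla f(w)\big)\le2^{-k}\alpha.\tag{11}$$
We work on this event.

*The budget is not exhausted.* Averaging Lemma 2 over the clients shows that its inequality holds for $f$. With (11), it gives $f(w+v)-f(w)\le\Phi(v)$. A step accepted at level $k$ therefore lowers $f$ by at least $4^kF_0/Q$. By Assumption 2, the values $4^k$ of the accepted steps sum to at most $Q$.

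A sweep through levels $0,\dots,k$ adds less than $\frac43\cdot4^k$ to $U$. The completed sweeps thus contribute at most $\frac43Q$, and the current sweep at most $\frac43\cdot4^K\le\frac43Q$. Hence $U\le3Q$ throughout. The algorithm stops at a point $\hat w$ at which all levels $0,\dots,K$ were rejected.

*Rejection gives a decomposition.* The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained. So for every $y$ and $\eta\ge0$,
$$\min_v\big[\langle y,v\rangle+8\beta h(v)^2+6\xi\|v\|+\eta\|v\|_{\mathcal A}\big]=-\min\Big\{\frac{\|u\|_{\mathcal A}^2}{32\beta}:\ y=u+r+e,\ h(r)\le\eta,\ \|e\|\le6\xi\Big\}.\tag{12}$$
By (11), (12) and the rejection at level $k\le K$,
$$\nabla f(\hat w)=u_k+r_k+e_k,\qquad\|u_k\|_{\mathcal A}\le2^k\alpha,\quad h(r_k)\le2^{1-k}\alpha,\quad\|e_k\|\le6\xi.\tag{13}$$

Now apply (12) with $y=\nabla f(\hat w)$ and $\eta=0$. The left side is at least $\inf f-f(\hat w)\ge-F_0$. Since $32\beta F_0=Q\alpha^2\le4^{K+1}\alpha^2$, we obtain (13) for $k=K+1$ as well, with $r_{K+1}=0$.

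*Summing over the levels.* For $0\le k\le K$ we have $u_{k+1}-u_k=(r_k-r_{k+1})+(e_k-e_{k+1})$. Let $Z=\max_k\|u_k\|$. Then
$$\|u_{k+1}\|^2-\|u_k\|^2=\langle u_{k+1}+u_k,\,u_{k+1}-u_k\rangle\le(3\cdot2^k\alpha)(3\cdot2^{-k}\alpha)+24\xi Z.$$
Since $\|u_0\|\le\alpha$, summation gives $Z^2\le10(K+1)\alpha^2+24(K+1)\xi Z$. Thus
$$Z\le\sqrt{10(K+1)}\,\alpha+24(K+1)\xi.$$
Finally, $\|\nabla f(\hat w)\|\le\|u_{K+1}\|+6\xi\le Z+6\xi$. ∎

## Appendix E. Proof of Theorem 5

**Construction.** Take $t$ from (6). The ball $RB$ contains $P\ge\max\{e^{tn/b},2^{104}\}$ points $v_1,\dots,v_P$ with
$$h_{\mathcal C_t}(v_i-v_{i'})\ge2\gamma\quad(i\ne i'),\qquad\gamma=c\,\alpha_*R.$$
The first count follows from the right inequality of (5), by taking a maximal separated set. The second follows by spacing points equally on a radius of $RB$ in a unit direction where $h_{\mathcal C_t}>\alpha_*/2$. We use the larger of the two sets.

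Put $\ell=\log_2P-3$, so that $\ell\ge101$ and $\ell\ge tn/(2b)$. Let
$$n_0=\min\{N,\lfloor\ell/(4\varepsilon)\rfloor\},\qquad c_0=1/(16b).$$
Then $n_0\ge c_0tN$.

The functions $\phi_i(w)=(\gamma-h_{\mathcal C_t}(w-v_i))_+$ are positive on disjoint sets. Client $j\le n_0$ holds a vector $z_j\in\{0,1\}^P$ and has loss
$$f_j=-\frac{c_0N}{n_0}\sum_iz_{ji}\,\phi_i.$$
The other clients have loss zero. Thus $f=-c_0\sum_i\bar z_i\phi_i$, where $\bar z$ is the average of $z_1,\dots,z_{n_0}$.

The sum $\sum_iz_{ji}\phi_i$ equals $\max_iz_{ji}\phi_i$, so it is $1$-Lipschitz for $h_{\mathcal C_t}$. Hence $f_j$ is $1$-Lipschitz for $h_{\mathcal G}$, and $f$ is $1$-Lipschitz for $h_{\mathcal K}$. Convolving all losses with one sufficiently narrow smooth kernel makes them satisfy Assumption 1. This changes their values by an arbitrarily small amount, which we absorb into $c$.

**Reduction to selection.** Let $I$ be the index with $\phi_I(\hat w)>0$, and let $I=1$ if there is none. Then $I$ is $(\varepsilon,\delta)$-DP and
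$$f(\hat w)-\min_{RB}f\ge c_0\gamma\,\big(\max_i\bar z_i-\bar z_I\big).\tag{14}$$

Draw $p_i\sim\mathrm{Beta}(1,\ell)$ independently. Given $p$, draw $z_{ji}\sim\mathrm{Bernoulli}(p_i)$ independently. Then
$$\mathbb P[\bar z_i\ge1/2]\ge\tfrac12\,\mathbb P[p_i\ge1/2]=2^{-\ell-1}=4/P,$$
and so $\mathbb E\max_i\bar z_i\ge(1-e^{-4})/2\ge0.49$.

Let $x=\mathbb E\bar z_I$. Replacing row $j$ by an independent copy given $p$, and using privacy, shows that $\mathbb Ez_{jI}\le e^\varepsilon\,\mathbb Ep_I+\delta$. The posterior mean of $p_i$ is $(1+n_0\bar z_i)/(1+\ell+n_0)$, and $I$ is independent of $p$ given $z$. Therefore
$$x\le e^\varepsilon\,\frac{1+n_0x}{1+\ell+n_0}+\delta.$$
We have $(e^\varepsilon-1)n_0\le\ell/2$, $\delta\le1/100$ and $\delta n_0\le\ell/400$. Rearranging gives
$$x\le\frac{e+\delta(1+\ell+n_0)}{1+\ell/2}\le0.08.$$
By (14), the expected excess risk under this prior is at least $0.4\,c_0\gamma$. Some dataset attains at least this value. ∎

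## Appendix F. Proof of Theorem 6

We first record a standard lower bound for one block.

**Lemma 5.** *Let either $\kappa=s$ and $\delta=0$, or $\kappa=\sqrt s$ and $\delta\le\min\{1/2,\varepsilon/\sqrt s\}$. Put $n_0=\max\{1,\lfloor\kappa/(108\varepsilon)\rfloor\}$. There is a distribution of $z_1,\dots,z_{n_0}\in\{\pm1\}^s$ under which every $(\varepsilon,\delta)$-DP estimator $\mathcal M$ satisfies $\mathbb E\|\mathcal M-\bar z\|^2\ge s/6$.*

**Proof.** Projecting onto $[-1,1]^s$ can only reduce the error, so assume that $\mathcal M$ takes values there.

*Case $\kappa<108\varepsilon$.* Here $n_0=1$, and we take $z_1$ uniform. Flipping one coordinate changes the law of $\mathcal M$ by at most $1-(1-\delta)/e\le5/6$ in total variation. Since $(y-1)^2+(y+1)^2\ge2$ for all $y$, each coordinate contributes at least $1/6$.

*Case $\kappa=s\ge108\varepsilon$ and $\delta=0$.* Let all rows equal one uniform vector $z$. By group privacy, the law of $\mathcal M$ is at most $e^{n_0\varepsilon}\le e^{s/108}$ times its law on a fixed dataset. Hence
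$$\mathbb E\,e^{\langle\mathcal M,z\rangle/6}\le e^{s/108+s/72}.$$
Jensen's inequality gives $\mathbb E\langle\mathcal M,z\rangle\le s/7$. The error is then at least $s-2s/7$.

*Case $\kappa=\sqrt s\ge108\varepsilon$.* Draw $\mu$ uniformly from $[-1,1]^s$. Given $\mu$, draw all entries independently, each row having mean $\mu$. Let
$$X_j=\langle\mathcal M,z_j-\mu\rangle,\qquad\Sigma=\sum_j\mathbb EX_j.$$
Differentiating the likelihood gives
$$(1-\mu_i^2)\,\partial_{\mu_i}\mathbb E[\mathcal M_i\mid\mu]=\mathbb E\Big[\mathcal M_i\sum_j(z_{ji}-\mu_i)\,\Big|\,\mu\Big].$$
Integration by parts then yields $\Sigma=2\,\mathbb E\langle\mathcal M,\mu\rangle$.

Define $Y_j$ like $X_j$, but run $\mathcal M$ with row $j$ replaced by an independent copy given $\mu$. Then $\mathbb EY_j=0$, $\mathbb EY_j^2\le s$ and $|X_j|,|Y_j|\le2s$. Applying privacy to the positive and negative parts gives
$$\mathbb EX_j\le(e^\varepsilon-1)\,\mathbb E|Y_j|+4s\delta\le6\varepsilon\sqrt s.$$
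So $\Sigma\le s/18$, and $\mathbb E\langle\mathcal M,\bar z\rangle=\Sigma/2+\Sigma/n_0\le s/12$. Since $\mathbb E\|\bar z\|^2\ge s/3$, the error is at least $s/6$. ∎

In every case,
$$\frac{\kappa}{216\,\varepsilon}\le n_0\le\frac{\kappa}{\varepsilon}.\tag{15}$$

**The block construction.** Take $g$ mutually orthogonal subspaces of dimension $s$, and an integer $n_1\ge n_0$ with $gn_1\le N$. Write $w_{(i)}\in\mathbb R^s$ for the coordinates of $w$ in the $i$-th subspace. Let $\chi$ be the Huber function with $\chi(0)=0$ whose gradient at $x$ is $\beta x$ clipped to norm $L/2$.

Assign $n_1$ clients to each block $i$. Each of them has loss
$$f_j(w)=\chi(w_{(i)})-\frac{L}{2\sqrt s}\langle z_j,w_{(i)}\rangle.$$
In each block, $n_0$ of the vectors $z_j$ are drawn as in Lemma 5 and the others are zero. Different blocks are independent, and unassigned clients have loss zero. All losses are $L$-Lipschitz and $\beta$-smooth.

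For $\|y\|\le L/2$, the minimum of $\chi-\langle y,\cdot\rangle$ is $-\|y\|^2/(2\beta)$. Therefore
$$f(0)-\inf f\le\frac{gn_1}{N}\Big(\frac{n_0}{n_1}\Big)^2\frac{L^2}{8\beta}.\tag{16}$$

Let $\bar z_{(i)}$ be the average of the $n_0$ random vectors in block $i$. That block of $\nabla f(\hat w)$ equals
$$\frac{Ln_0}{2N\sqrt s}\big(\mathcal M_{(i)}-\bar z_{(i)}\big),\qquad\mathcal M_{(i)}=\frac{2n_1\sqrt s}{Ln_0}\,\nabla\chi(\hat w_{(i)}).$$
Conditionally on the other blocks, $\mathcal M_{(i)}$ is a private estimator of $\bar z_{(i)}$. Lemma 5 and (15) show that, on average and hence for some dataset,
$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac{g\,n_0^2L^2}{24N^2}\ge c\,\frac{g\,\kappa^2L^2}{n^2}.\tag{17}$$

**Structured clients.** Take $g=\lfloor\theta n/(2\kappa)\rfloor\ge\theta n/(4\kappa)$ and $n_1=\lceil n_0/\theta\rceil\le2\kappa/(\theta\varepsilon)$. Then $gn_1\le N$, and the right side of (16) is at most $\theta^2L^2/(8\beta)\le F_0$. If $0<\delta\le1/N=\varepsilon/n$, the condition of Lemma 5 holds because $n\ge2\sqrt s$. Inequality (17) gives $c\,\theta L^2\kappa/n$.

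**Tail.** Use the construction with $\xi$ in place of $L$, and with $g=1$, $n_1=n_0$, $s=\lfloor n^2\rfloor$ and $\kappa=\sqrt s$. Then $n_0\le N$ and $\delta\le\min\{1/2,\varepsilon/\sqrt s\}$. The gap is at most $\xi^2/(8\beta)\le F_0$, and (17) gives $c\,\xi^2$.

**Structured average.** Take $g=1$, $n_1=n_0$ and
$$\kappa=s=\big\lfloor(Mn/L)^{1/(q+1)}\big\rfloor\in[1,n],$$
with the block spanned by $\mathbf e_1,\dots,\mathbf e_s$. Then $n_0\le N$ and the gap is at most $L^2/(8\beta)\le F_0$.

Every value of $\nabla f$ lies in this block and has norm at most $Ln_0/N\le Ls/n\le Ms^{-q}$. It therefore lies in $\mathcal W_q(M)$, and also in $MB_1$ when $q=1/2$. Inequality (17) gives $c\,s^2L^2/n^2$, which is the stated bound. ∎

## References

[1] Z. Liang, B. Wang, Q. Gu, S. Osher, Y. Yao. Differentially private federated learning with Laplacian smoothing. arXiv:2005.00218, 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

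[3] H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR, 2018.

[4] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[5] H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.

[6] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

[7] A. Lowy, J. Ullman, S. J. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. ICML, 2024.

[8] B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. NeurIPS, 2024.

[9] A. Ganesh, A. Thakurta, J. Upadhyay. Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets. COLT, 2023.

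[10] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

[11] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.

[12] X. Li, D. Liu, T. Hashimoto, H. A. Inan, J. Kulkarni, Y. T. Lee, A. Thakurta. When does differentially private learning not suffer in high dimensions? NeurIPS, 2022.

[13] Y.-A. Ma, T. V. Marinov, T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv preprint, 2022.

[14] L. Zhang, B. Li, K. K. Thekumparampil, S. Oh, N. He. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.

[15] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[16] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.

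[17] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA, 2019.

[18] S. Artstein, V. Milman, S. J. Szarek. Duality of metric entropy. Annals of Mathematics 159(3):1313–1328, 2004.

[19] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[20] J. M. Borwein, D. Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. Transactions of the AMS 303:517–527, 1987.

[21] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.

[22] E. Candès, T. Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. Annals of Statistics 35(6):2313–2351, 2007.

[23] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. NeurIPS, 2012.

[24] J. Lee, D. Kifer. Concentrated differentially private gradient descent with adaptive per-iteration privacy budget. KDD, 2018.

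[25] I. Mironov. Rényi differential privacy. CSF, 2017.

[26] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[27] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[28] M. Bun, T. Steinke, J. Ullman. Make up your mind: The price of online queries in differential privacy. SODA, 2017.

[29] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*, Chapters 2 and 5. Cambridge University Press, 2019.
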